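# The Memory Cost of Monotone Strategy Improvement in Discounted Partially-Observed Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-memory strategy for an $N$-state partially-observed Markov decision process is often improved in steps that build new memory states from backups of old ones, and never lower the guaranteed performance at any initial distribution. We ask how much memory this process needs along the way, however its steps are chosen. Let $\beta$ be the discount rate and $H=1/(1-\beta)$. We construct a problem in which a one-state strategy is optimal at every initial distribution, and start from another one-state strategy, exactly evaluated. If states are added as in Platzman's procedure, Hansen's policy iteration or bounded policy iteration, closing two thirds of the performance gap takes more than $H/2-1$ states, already for $N=4$. If arbitrary mixtures of backups may be added, closing even the fraction $H^{-1/3}$ takes $\Omega(N\log H)$ states, for $N\ge13$ and sufficiently large $H\ge N^3$. Conversely, in every discounted problem and from every start, $O(NM^2\log 2H)$ additional states suffice to approach the performance of any given $M$-state strategy. The order $N\log H$ is therefore exact for one-state targets. The converse uses the target strategy and is not a search algorithm.

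---

The optimal strategy for a partially-observed Markov decision process (POMDP) may require infinite memory [13]. Platzman [11] proposed restricting the decision-maker (DM) to a probabilistic automaton, and improving the automaton by three operations. One revises the action probabilities, one revises the value estimates, and one restructures the memory. He left open the best order in which to apply them. He also gave a general condition under which restructuring is safe, and posed the problem of using it to reduce the memory.

Related methods have since become standard. Hansen's policy iteration [7] converges, but its memory may grow rapidly. Bounded policy iteration [12] holds the memory fixed until it reaches a local optimum, and then adds states. Grześ and Poupart [6] showed how to add states so that escape from a local optimum is guaranteed. One would hope that, with good choices, the memory used by such methods could remain comparable to that of the strategy sought.

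The known negative results do not decide this. Finding the best automaton of a given size is NP-hard [9, 14], but this leaves open whether a good sequence of choices exists. Lower bounds on the loss due to limited memory [8] concern the final strategy. Lower bounds for policy iteration in fully observed problems [5] concern the number of iterations under a particular rule. We know of no earlier bound on intermediate memory that holds for every sequencing rule.

This paper gives such bounds. In our example the initial and the optimal strategy each have one memory state. Under the usual rules for adding states, order $H$ states are needed in between (Theorem 1). With the full freedom of Platzman's condition, including optimal state reduction, order $N\log H$ states are still needed when $N\ge13$ and $H\ge N^3$ is large (Theorem 2). For targets of bounded size, no example is worse by more than a constant factor (Theorem 3). Thus Platzman's condition permits an exponential improvement on his procedure, and no more.

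How can the path need more memory than its endpoints? In the example, the DM may wait or stop. The initial strategy stops at once, and the optimal strategy never stops. A backup postpones the stop by one period. For a long time, each delay is the best available at some initial distribution, so none may be discarded. A randomized state can do better, since it can hold a geometric delay of any mean. But to double that mean monotonically, one must leave behind order $N$ supporting states. There are order $\log H$ doublings.

Section 1 defines the improvement process. Section 2 presents the example and the linear bound. The logarithmic lower bound is proved in Section 3, and the matching construction is given in Section 4. Section 5 discusses sources and limitations.

## 1. THE MODEL

### Strategies and Backups

We follow the notation of [11]. There are $N$ internal states, finitely many decisions $k$, and observations $\ell=1,\dots,L$. Entry $(i,j)$ of $P(\ell|k)$ is the probability of entering $j$ and observing $\ell$ when decision $k$ is taken in state $i$. The vector of expected rewards is $q(k)$. We assume $0<\beta<1$. Vector inequalities are entrywise, and $\mathbf 1$ denotes a vector of ones.

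An *action* $a=[k,m_1,\dots,m_L]$ names a decision and a next memory state for each observation. An $M$-state *strategy* $\phi$ assigns a distribution $\phi^m$ on actions to each memory state $m$. For a list $w=(w_1,\dots,w_M)$ of $N$-vectors, define

$$(1.1)\qquad y_a(w)=q(k)+\beta\sum_\ell P(\ell|k)\,w_{m_\ell},\qquad u_m(\phi,w)=\sum_a\phi^m_a\,y_a(w).$$

We call $y_a(w)$ a *backup* of $w$. The sets of vectors $w_m$, $u_m(\phi,w)$ and $y_a(w)$ are written $W$, $U(\phi,w)$ and $Y(w)$. The *value* $v(\phi)$ is the unique solution of $w=u(\phi,w)$. For an initial distribution $\pi$, put

$$(1.2)\qquad \tilde v(\pi,w)=\max_m\pi w_m,\qquad J(\phi)=\min_\pi\tilde v(\pi,v(\phi)).$$

The design problem of [11] is to maximize $J$.

**Lemma 1.** If $\tilde v(\pi,w')\ge\tilde v(\pi,w)$ for all $\pi$, then each point of $\operatorname{conv}W$ lies below a point of $\operatorname{conv}W'$, and each point of $\operatorname{conv}Y(w)$ lies below a point of $\operatorname{conv}Y(w')$. If $W\subseteq\operatorname{conv}W'$, then $Y(w)\subseteq\operatorname{conv}Y(w')$.

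*Proof.* The first assertion follows from the minimax theorem. For the others, replace each $w_{m_\ell}$ in (1.1) by the corresponding mixture of $W'$, and use $P(\ell|k)\ge0$. □

### Monotone Runs

A pair $(\phi,w)$ is a *design* if $w\le u(\phi,w)$. Iteration then gives $w\le v(\phi)$, so $\tilde v(\pi,w)$ is a guaranteed performance.

**Definition 1.** A *run* is a sequence of designs in which each $(\phi',w')$ is obtained from its predecessor $(\phi,w)$ by one of two steps.

- *Improvement.* The memory is unchanged, $(\phi',w)$ is also a design, and $w'\ge w$.
- *Restructuring.* The new memory size is arbitrary, $W'\subseteq\operatorname{conv}(W\cup Y(w))$, and $\tilde v(\pi,w')\ge\tilde v(\pi,w)$ for all $\pi$.

**Definition 2.** A run is *conventional* if, in every restructuring, each vector of $W'$ is an old vector, a single backup, or a mixture of the backups of actions in the support of one distribution $\phi^m$.

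We place no limit on the length of a run, or on the computation used to choose its steps.

### Algorithms That Generate Runs

Platzman works with arbitrary pairs $(\phi,w)$. Let $x_-(\phi,w)$ be the least entry of $u(\phi,w)-w$, and *normalize* by setting

$$(1.3)\qquad \bar w=w+Hx_-(\phi,w)\mathbf 1.$$

Then $(\phi,\bar w)$ is a design, and his performance bound $J_-(\phi,w)$ equals $\min_\pi\tilde v(\pi,\bar w)$. The operations of [11, Section 4] are as follows.

(P1) Choose $\phi^m$ to maximize the least entry of $u_m(\phi,w)-w_m$.

(P2) Replace $w$ by $v(\phi)$, or by $w'=w+\lambda\Delta$. Here $\Delta$ is the change produced by finitely many applications of $u(\phi,\cdot)$, and $\lambda\ge0$ satisfies $\lambda\min\Delta+H[x_-(\phi,w')-x_-(\phi,w)]\ge0$. This is his condition $f(\lambda)\ge0$.

(P3) Choose any $w'$ satisfying his condition (4.17),

$$(1.4)\qquad \operatorname{conv}U(\phi,w)\subseteq\operatorname{conv}W'\subseteq\operatorname{conv}Y(w),$$

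and apply (P1) to every new state.

His *memory improvement procedure* is the case of (P3) that gives selected actions their own states and removes them from the distributions $\phi^m$. His *state reduction problem* asks for a solution of (1.4) with fewer states.

**Proposition 1.** After normalization, any sequence of operations (P1)–(P3) is realized by a run with the same memory sizes. The run is conventional if (P3) is always the memory improvement procedure.

*Proof.* Adding a constant to $w$ changes the result of each operation only by a constant. So assume $x_-(\phi,w)=0$.

After (P1) we have $x_-(\phi',w)\ge0$, so the operation and its normalization form an improvement. In (P2), the condition on $\lambda$ says that the normalized result is at least $w$. This too is an improvement, as is passing to $v(\phi)$.

In (P3), the first inclusion gives $\tilde v(\cdot,w')\ge\tilde v(\cdot,w)$. By the second inclusion and Lemma 1, each $w'_m$ lies below a mixture of $Y(w')$. Hence (P1) yields a design, and we have a restructuring. Its normalization is an improvement. The last assertion follows from Definition 2. □

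Hansen's policy iteration [7] and the basic form of bounded policy iteration [12] also generate conventional runs. They add single backups, replace a state's vector by a dominating backup or mixture of backups, delete unneeded states, and evaluate.

## 2. THE EXAMPLE

### The System

Let $N\ge4$ and $n=N-2$. The internal states are $-1,0,\dots,n$. State $-1$ is absorbing and earns nothing. There is one observation, so the DM learns nothing. In state $k\ge0$ there are two decisions.

- *Wait* earns nothing. The system remains in $k$ with probability $\beta$, and otherwise enters $k-1$.
- *Stop* earns $-1$ if $k=0$ and nothing otherwise. The system enters $-1$.

The one-state strategy that always waits has value zero, and is optimal at every $\pi$. The one-state strategy $\phi_0$ that stops at once has $J(\phi_0)=-1$. Throughout Sections 2 and 3, all runs start from $(\phi_0,v(\phi_0))$.

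### Cost Vectors

Put

$$(2.1)\qquad \gamma=\beta^2,\qquad \tau=(1-\gamma)/\gamma.$$

Along a run, all vectors are nonpositive, since $w\le v(\phi)\le0$. Their entries at state $-1$ remain zero. We represent such a vector $y$ by its *cost vector* $\mu=(\mu_0,\dots,\mu_n)$, where $\mu_k=-(1+1/\beta)^k\,y_k$. The backup for *stop* has cost vector $(1,0,\dots,0)$. The backup for *wait* acts by

$$(2.2)\qquad \mu_k\mapsto\gamma\mu_k+(1-\gamma)\mu_{k-1},\qquad\mu_{-1}=0.$$

Thus waiting $t$ periods and then stopping has cost vector $b(t)$, with

$$(2.3)\qquad b_k(t)=\binom tk\tau^k\gamma^t.$$

Neither (2.2) nor an improvement increases the sum of the entries. Every cost vector of a design in a run, and of its backups, therefore satisfies

$$(2.4)\qquad \mu\ge0,\qquad\sum_k\mu_k\le1.$$

### Conventional Runs

**Theorem 1.** In the example with any $N\ge4$, if a conventional run never has more than $H/2-1$ memory states, then all its strategies satisfy $J(\phi)\le-1/e$.

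*Proof.* Let $T=\lfloor1/\tau\rfloor$, so that $T+1>1/\tau\ge H/2-1$. We first show that each $b(j)$ with $j<T$ uniquely minimizes some nonnegative linear form over $b(0),\dots,b(T)$. Equivalently, it is strictly best among them at some $\pi$.

For $j=0$ use $\mu_1$. For $j\ge1$ use $\mu_2+c\mu_0$. By (2.2), its increment from $b(t)$ to $b(t+1)$ is

$$(1-\gamma)\gamma^t(s_t-c),\qquad s_t=t\tau-\binom t2\tau^2.$$

Here $s_0=0$, and $s_{t+1}-s_t=\tau(1-t\tau)>0$ for $t<T$. Any $c\in(s_{j-1},s_j)$ will do.

Suppose the current set of cost vectors is $\{b(0),\dots,b(t)\}$ with $t<T$. Its backups are $b(0),\dots,b(t+1)$. By the preceding paragraph, a strategy that forms a design with $w$ can use in state $m$ only actions whose backup equals $w_m$. Its value is therefore $w$, and an improvement leaves $w$ unchanged.

A conventional restructuring can then introduce only $b(t+1)$, and must retain $b(0),\dots,b(t)$. The memory bound prevents $t$ from reaching $T$. So the performance from state $0$ is always $-\gamma^t$ for some $t<T$, and $\gamma^t\ge(1+\tau)^{-1/\tau}\ge1/e$. □

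**Remark.** The order $H$ is correct. Adding $b(1),\dots,b(t)$ in turn is a conventional run, and gives $J\ge-\beta^t\ge-e^{-t/H}$.

## 3. A LOWER BOUND FOR ALL RUNS

**Theorem 2.** There is an absolute constant $H_0$ with the following property. In the example with $N\ge13$ and $H\ge\max(N^3,H_0)$, every run that reaches a strategy with $J(\phi)\ge-1+H^{-1/3}$ contains a design with at least $(N\ln H)/1500$ memory states.

We show that a run must accumulate approximations to the cost vectors of all geometric delays up to some mean. We then count the states needed to hold them. Throughout the section, $H_0$ is taken sufficiently large and distances are measured in the $\ell_1$ norm.

### The Matrix of a Strategy

Let $\Theta_{mm'}$ be the probability that $\phi$, in state $m$, waits and moves to $m'$. Define the nonnegative arrays

$$(3.1)\qquad G=(I-\gamma\Theta)^{-1},\quad E=(1-\gamma)G\Theta=\tau(G-I),\quad h=G(I-\Theta)\mathbf 1=\mathbf 1-E\mathbf 1.$$

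Let $\boldsymbol\mu_k$ be the column of $k$-th entries of the cost vectors of $w$. By (2.2), the design inequality reads

$$\boldsymbol\mu_0\ge(I-\Theta)\mathbf 1+\gamma\Theta\boldsymbol\mu_0,\qquad \boldsymbol\mu_k\ge\gamma\Theta\boldsymbol\mu_k+(1-\gamma)\Theta\boldsymbol\mu_{k-1}\quad(k\ge1).$$

Rearranging and multiplying by $G$ gives

$$(3.2)\qquad \boldsymbol\mu_0\ge h,\qquad\boldsymbol\mu_k\ge E\boldsymbol\mu_{k-1}.$$

Equality holds when $w=v(\phi)$. Thus the *true* cost vector of state $m$ has entries $(E^kh)_m$.

Measure the guaranteed and the true progress from internal state $0$ by

$$(3.3)\qquad A(w)=1-\min\boldsymbol\mu_0,\qquad \alpha(\phi)=1-\min h=\max E\mathbf 1.$$

Then $J(\phi)\le-1+\alpha(\phi)$. Since $\sum_{k=0}^nE^kh=\mathbf 1-E^{n+1}\mathbf 1$, every true cost vector $\nu$ satisfies

$$(3.4)\qquad \sum_k\nu_k\ge1-\alpha(\phi)^{n+1}.$$

**Lemma 2 (No Jumps).** If $(\phi,w)$ is a design satisfying (2.4) and $A=A(w)<1$, then $A\le\alpha(\phi)\le A/(1-A)$.

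*Proof.* The first inequality follows from (3.2). For the second,
$$(1-A)E\mathbf 1\le E\boldsymbol\mu_0\le\boldsymbol\mu_1\le\mathbf 1-\boldsymbol\mu_0\le A\mathbf 1.\qquad\square$$

Let $\xi(\phi)\le\alpha(\phi)$ be the spectral radius of $E$. Let $C(\phi)$ be the cone generated by the true cost vectors, and put $g(x)=(1,x,\dots,x^n)$.

**Lemma 3 (No Gaps).** Write $\xi=\xi(\phi)$ and $C=C(\phi)$. Then $(1-\xi)g(\xi)$ is a mixture of the true cost vectors. Moreover, if $\xi<x\le x'\le1$, then

$$(3.5)\qquad \operatorname{dist}(g(x),C)\le2\operatorname{dist}(g(x'),C).$$

*Proof.* By the Perron–Frobenius theorem, some probability vector $p$ satisfies $pE=\xi p$. Then $pE^kh=(1-\xi)\xi^k$, which proves the first assertion.

For (3.5), assume $x<x'$. Choose $\lambda\ge0$ so that $(\lambda E^kh)_{k=0}^n$ is a point of $C$ nearest to $g(x')$, at distance $\epsilon$. Define a two-sided sequence and its windows by

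$$c_j=\lambda E^jh\quad(j\ge0),\qquad c_j=(x')^j\quad(j<0),\qquad c^{(j)}=(c_j,\dots,c_{j+n}).$$

For $j\ge0$ we have $c^{(j)}\in C$, because $\lambda E^j\ge0$. For $j<0$, the window $c^{(j)}$ is within $\epsilon$ of $c_jg(x')$, which is within $c_j\epsilon$ of $C$. Since $c_j\ge1$ in this case, $\operatorname{dist}(c^{(j)},C)\le2c_j\epsilon$ for every $j$.

The sum $S=\sum_{j\in\mathbb Z}x^{-j}c_j$ is positive, and is finite because $\xi<x<x'$. Shifting the index in each entry gives

$$\sum_{j\in\mathbb Z}x^{-j}c^{(j)}=S\,g(x).$$

Distance to a convex cone is sublinear, so $S\operatorname{dist}(g(x),C)\le2S\epsilon$. □

### The Initial Part of a Run

Consider a run $(\phi_t,w^t)$ as in Theorem 2, and put $A_0=H^{-1/3}/8$. By Lemma 2 there is a first index $r$ with $A(w^r)\ge A_0$.

If step $r$ is an improvement, Lemma 2 applied to $(\phi_r,w^{r-1})$ gives $A(w^r)\le\alpha(\phi_r)\le2A_0$. If it is a restructuring, (2.2) gives $A(w^r)\le A_0+1-\gamma\le2A_0$. In either case, $\alpha(\phi_t)\le4A_0$ for all $t\le r$.

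Extend $\phi_t$ to $\phi_t^+$ by adding a state that stops and, for each old state $m$, a state that waits and moves to $m$. No new state is ever re-entered. The new matrix $E$ is block triangular, with the old matrix and zero on its diagonal. Hence

$$(3.6)\qquad \xi(\phi_t^+)=\xi(\phi_t)=:\xi_t,\qquad\alpha(\phi_t^+)\le4A_0+1-\gamma\le H^{-1/3}.$$

Put $C_t=C(\phi_t^+)$ and $\delta=H^{-(n+1)/3}$.

**Lemma 4.** For $0<x\le\xi_r$, we have $\operatorname{dist}(g(x),C_r)\le16\delta$.

*Proof.* For $t\le r$, let $K_t$ be the convex hull of the true cost vectors of $\phi_t^+$. Let $L_t$ be the convex hull of the cost vectors of $w^t$ and its backups. By (3.4) and (3.6), points of $K_t$ have sum at least $1-\delta$. By (2.4), points of any $L_s$ have sum at most $1$. So a point of $K_t$ that lies below a point of $L_s$ is within $\delta$ of it.

Each point of $K_t$ lies below a point of $L_t$. For $t\le t'\le r$, each point of $L_t$ lies above a point of $L_{t'}$, by Lemma 1, and hence above a point of $K_{t'}$. Finally, for $t<r$ and either kind of step, each true cost vector of $\phi_{t+1}$ lies below a point of $L_t$. Consequently:

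(i) every point of $K_t$ is within $2\delta$ of $K_r$;

(ii) every mixture of true cost vectors of $\phi_{t+1}$ is within $2\delta$ of $K_t$.

Since $\xi_0=0$, there is a $t<r$ with $\xi_t<x\le\xi_{t+1}\le1/2$. By (ii) and the first part of Lemma 3, $\operatorname{dist}(g(\xi_{t+1}),C_t)\le4\delta$. Applying (3.5) to $\phi_t^+$, we find that $g(x)$ is within $8\delta$ of $\omega\nu$, for some $\omega\ge0$ and $\nu\in K_t$.

Comparing sums gives $\omega\le(2+8\delta)/(1-\delta)\le4$. By (i), $\omega\nu$ is within $8\delta$ of $C_r$. □

### Counting the States

Let $\phi_r$ have $M$ states. Its value vectors are mixtures of their own backups, so $C_r$ is generated by the true cost vectors of the $M+1$ added states. Each generator has the form $\nu=\sum_tp_tb(t)$, where $p_t$ is the probability of stopping at time $t$. By (3.6), $\nu_0>0$.

Put $d=\lfloor(n+1)/12\rfloor\ge1$, so that $\delta\le H^{-4d}$. Define the *scale* of a generator by

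$$(3.7)\qquad \sigma(\nu)=\max\{\tau,\ (\nu_{3d}/\nu_0)^{1/(3d)}\}.$$

**Lemma 5.** Let $R=e^{13}$ and $R\tau\le x\le\xi_r$. At least $d+1$ generators have scale in $(x/R,\,Rx)$.

*Proof.* For $\rho\ge1$, $k\le3d$ and every $t\ge0$,

$$\binom tk\le e^{6d}\rho^k+\binom t{3d}\rho^{k-3d}.$$

Indeed, if $t\le6d\rho$, then $\binom tk\le(6d\rho)^k/k!\le e^{6d}\rho^k$. Otherwise $\binom t{i+1}/\binom ti\ge\rho$ for all $i<3d$. Take $\rho=\sigma(\nu)/\tau$, multiply by $p_t\gamma^t\tau^k$, and sum over $t$. This gives

$$(3.8)\qquad \nu_k\le2e^{6d}\nu_0\,\sigma(\nu)^k.$$

Suppose $\sigma(\nu)\le x/R$ or $\sigma(\nu)\ge Rx$. In the second case $\nu_0\sigma(\nu)^{3d}=\nu_{3d}$. In both cases (3.8) implies

$$(3.9)\qquad x^{-k}\nu_k\le2e^{-7d}\,(\nu_0+x^{-3d}\nu_{3d}),\qquad d\le k\le2d.$$

If the lemma fails, at most $d$ generators remain. Choose $c_d,\dots,c_{2d}$ with $\sum|c_k|=1$ so that $\Lambda(\nu)=\sum c_kx^{-k}\nu_k$ vanishes on them. Then

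$$(3.10)\qquad |\Lambda(\nu)|\le2e^{-7d}\,(\nu_0+x^{-3d}\nu_{3d})$$

holds for every generator, and hence throughout $C_r$.

For $0<s\le1$, apply (3.10) to the approximation of $g(sx)$ supplied by Lemma 4. Since $x\ge\tau\ge1/H$, we have $16\delta x^{-3d}\le16H^{-d}$. The polynomial $f(s)=\sum c_ks^k=\Lambda(g(sx))$ therefore satisfies

$$|f(s)|\le2e^{-7d}(2+16H^{-d})+16H^{-d}\le5e^{-7d},\qquad0\le s\le1.$$

Lagrange interpolation at the points $j/(2d)$ now gives

$$1=\sum|c_k|\le5e^{-7d}\sum_{j=0}^{2d}\frac{(4d)^{2d}}{j!\,(2d-j)!}\le5e^{-7d}(4e)^{2d}<1,$$

a contradiction. □

*Proof of Theorem 2.* We may assume $M\le N\ln H\le H^{1/3}\ln H$. The matrix $G$ of $\phi_r$ counts expected visits in a substochastic chain, so $G_{mm'}\le G_{m'm'}$. Its row sums are thus at most its trace. By (3.1), the trace is at most $M(1+\xi_r/\tau)$. Hence

$$A_0\le\alpha(\phi_r)\le M(\tau+\xi_r).$$

Since $\tau\le3/H$, we obtain $\xi_r/\tau\ge H^{1/3}/(24\ln H)-1\ge H^{1/4}$.

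Lemma 5 therefore applies to $x=\tau R^{2i-1}$ for at least $(\ln H)/104-1/2$ positive integers $i$. The corresponding intervals are disjoint, and $d+1\ge N/12$. So

$$M+1\ge\frac N{12}\Big(\frac{\ln H}{104}-\frac12\Big),$$

which gives the stated bound for $H\ge H_0$. □

## 4. A MATCHING CONSTRUCTION

We now return to an arbitrary discounted POMDP.

**Theorem 3.** Let $(\phi,w)$ be a design with $M_0$ states, and let $\psi$ be any $M$-state strategy. There is a run from $(\phi,w)$ with at most

$$(4.1)\qquad M_0+8NM^2\log_2(16H)$$

states, all of whose restructurings satisfy (1.4), with the following property. For every $\epsilon>0$, it eventually guarantees at least $\tilde v(\pi,v(\psi))-\epsilon$ at every $\pi$. If some vector of $v(\phi)$ lies below all the vectors of $v(\psi)$, a finite such run achieves $\epsilon=0$.

### Moves

Begin with the improvement $w\leftarrow v(\phi)$. Put $D=NM$, and regard a list of $M$ vectors as a point of $\mathbb R^D$. The map $F(z)=u(\psi,z)$ is affine and monotone. It contracts the maximum norm by $\beta$, and its fixed point is $z^*=v(\psi)$. Let $z^0$ consist of $M$ copies of one vector of $v(\phi)$, chosen so that $z^0\le z^*$ if possible.

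To a finite list $Z$ of points, associate the list $w$ consisting of $v(\phi)$ and the components of the points of $Z$. It has $M_0+M|Z|$ entries. We start from $Z=\{z^0\}$, which merely duplicates a state. Call the passage from $Z$ to $Z'$ a *move* if

$$(4.2)\qquad \operatorname{conv}Z\subseteq\operatorname{conv}Z'\subseteq\operatorname{conv}(Z\cup F(Z)).$$

Initially $W\subseteq\operatorname{conv}Y(w)$. Whenever this holds, a move gives $W\subseteq\operatorname{conv}W'\subseteq\operatorname{conv}Y(w)$, and Lemma 1 then gives $W'\subseteq\operatorname{conv}Y(w')$. At each stage we may therefore choose a strategy with $u(\cdot,w)=w$. With these choices, every move is a restructuring that satisfies (1.4).

By successive moves, form the list $z^0,Fz^0,\dots,F^Dz^0$. Its affine hull $\mathcal A$ is invariant under $F$, by the Cayley–Hamilton theorem. All later points lie in $\mathcal A$, and interiors are taken relative to $\mathcal A$. Let $c$ be the average of these $D+1$ points. It is interior to their convex hull, and so to every later hull. Append $Fc$.

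### Sliding a Point

For $0<\theta\le1$, define the affine map

$$(4.3)\qquad T_\theta=\sum_{t\ge1}\theta(1-\theta)^{t-1}F^t.$$

It describes following $\psi$ for a geometric time of mean $1/\theta$. We have $T_1=F$, and summing the series gives

$$(4.4)\qquad T_\theta z=F\big((1-\theta)T_\theta z+\theta z\big),\qquad T_{\theta/2}=\sum_{j\ge1}2^{-j}T_\theta^j.$$

Say that $\theta$ is *available* if $T_\theta c\in\operatorname{conv}Z$. It then remains available, since the hulls are nested. At present $\theta=1$ is available.

**Lemma 6 (Sliding).** If $\theta$ is available and $z$ is interior to $\operatorname{conv}Z$, then finitely many moves lead from $Z$ to $Z\cup\{T_\theta z\}$, using only one additional point at a time.

*Proof.* For $0\le s\le1$, put $z_s=(1-s)c+sz$ and $p_s=T_\theta z_s$. Since $p_0\in\operatorname{conv}Z$, we may append it. The point $(1-\theta)p_s+\theta z_s$ is affine in $s$, with a derivative $\Delta$ parallel to $\mathcal A$. By (4.4),

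$$p_{s+\epsilon}=(1-\theta)F(p_s)+\theta F(z_s+\epsilon\Delta/\theta).$$

The segment from $c$ to $z$ is compact and interior to $\operatorname{conv}Z$. So, for sufficiently small $\epsilon$, the point $z_s+\epsilon\Delta/\theta$ lies in $\operatorname{conv}Z$ for all $s$. Replacing $p_s$ by $p_{s+\epsilon}$ then satisfies the second inclusion of (4.2). It satisfies the first because $p_s$ lies between $p_0$ and $p_{s+\epsilon}$. Take $\epsilon$ to be the reciprocal of a large integer. □

**Lemma 7.** Let $\theta$ be available, and let $a_1,\dots,a_k$ be positive with sum one. Finitely many moves, using at most $k$ additional points, produce a hull containing $\sum_ja_jT_\theta^jc$.

*Proof.* For $0<\epsilon<1$, put $p^1=T_\theta c$ and $p^{j+1}=T_\theta((1-\epsilon)p^j+\epsilon c)$. Each argument is interior to the current hull, so Lemma 6 appends $p^1,\dots,p^k$ in turn.

We have $p^j=\sum_{i=1}^k\Gamma_{ji}T_\theta^ic$, where $\Gamma$ is a stochastic matrix tending to $I$ as $\epsilon\to0$. For small $\epsilon$, the vector $a\Gamma^{-1}$ is positive and has sum one. It gives the required mixture of the $p^j$. □

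**Lemma 8.** Let $S$ be an affine map of $\mathbb R^D$ whose linear part has spectral radius at most one. There are positive $a_1,\dots,a_{8D}$ with sum one such that

$$(4.5)\qquad \sum_{j\ge1}2^{-j}S^j=\sum_{j=1}^{8D}a_jS^j.$$

We defer the proof of Lemma 8 to the appendix.

### The Doubling Procedure

*Proof of Theorem 3.* Place the origin at $z^*$, so that $F$ and $T_\theta$ are linear. Put $\zeta=\sum_{t\ge1}F^tc$, and proceed as follows.

DOUBLING PROCEDURE:

(1) While $\theta>1/(2H)$, make $\theta/2$ available and set $\theta\leftarrow\theta/2$.

(2) Bring a positive multiple $\lambda_0\zeta$ into the hull, and append it.

(3) For $i=0,1,\dots$, replace the appended point $\lambda_i\zeta$ by $\lambda_{i+1}\zeta$, where $\lambda_{i+1}=\lambda_i/(1+\lambda_i)$.

By (4.4) and Lemmas 7 and 8 with $S=T_\theta$, each pass through step (1) takes at most $8D$ additional points.

In step (2) we have $\|T_\theta\|\le\theta H\le1/2$, so Lemma 8 applies to $S=2T_\theta$. It gives

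$$\theta\zeta=\sum_{j\ge1}T_\theta^jc=\sum_{j=1}^{8D}2^ja_jT_\theta^jc.$$

After normalizing the coefficients, Lemma 7 brings a positive multiple of $\zeta$ into the hull with $8D$ more points.

In step (3), the identity $\zeta=F(\zeta+c)$ gives

$$\lambda_{i+1}\zeta=F\big((1-\lambda_{i+1})\lambda_i\zeta+\lambda_{i+1}c\big).$$

Also $\lambda_i\zeta$ lies between $\lambda_{i+1}\zeta$ and $\lambda_0\zeta$, and the latter is in the hull of the retained points. Each replacement is therefore a move. Since $\lambda_i\to0$, the moving point converges to $v(\psi)$. The number of points is at most

$$(D+2)+8D\big(\lceil\log_22H\rceil+1\big)+1\le8D\log_2(16H),$$

which proves (4.1).

Finally, suppose $z^0\le z^*$. In the present coordinates $c\le0$, so $F\zeta-\zeta=-Fc\ge0$. In place of step (3), let the $M$ states of $\lambda_0\zeta$ follow $\psi$ among themselves, and evaluate the resulting strategy. This is an improvement, and it gives those states exactly the value $v(\psi)$. □

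### Comparison of the Bounds

Consider all $N$-state problems with horizon $H$ in which some one-state strategy is optimal at every $\pi$. Let $m(N,H)$ be the least memory bound within which, in each such problem and from each one-state design, some run reaches an optimal strategy.

**Corollary 1.** For $N\ge13$ and $H\ge\max(N^3,H_0)$,

$$(4.6)\qquad \frac{N\ln H}{1500}\le m(N,H)\le1+8N\log_2(16H).$$

*Proof.* Apply Theorem 2 and the last assertion of Theorem 3. □

To compare Theorems 1 and 3, take the example with $N=4$ and $H=10^6$. A conventional run needs at least 500,000 states to raise $J$ above $-1/e$. The doubling procedure reaches the optimum with at most 766.

## 5. CONCLUDING REMARKS

Several of our tools come from elsewhere. The nesting condition (1.4), and the argument that it preserves a guarantee, are Platzman's [11]. Minimizing the number of vertices between two given polytopes is the nested polytope problem [4]; our question concerns a whole chain of such polytopes. The stopping times of Section 3 have phase-type distributions, whose description by invariant polytopes is developed by O'Cinneide [10]. The first part of Lemma 3 is the familiar fact that absorption from a quasi-stationary distribution is geometric [3]. The map $T_\theta$ is the operator of $\lambda$-policy iteration [2].

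The lower bounds concern improvement from a given, evaluated strategy under the rules of Definition 1. They do not apply to methods that restart, or that give up performance at some initial distributions, such as optimization at one fixed $\pi$ [1]. They also depend on new vectors being built from old ones and their backups. If arbitrarily pessimistic constant vectors could be inserted, $M$ of them would form a design with any $M$-state target, and one evaluation would finish the run.

Theorem 3 shows that a path with little memory exists. It gives neither a useful bound on the length of the path nor a way to find it without knowing the target. Our constants have not been optimized, and $H_0$ is very large. The dependence on $N$ and $H$ is settled in the range of Corollary 1, but we do not know whether the factor $M^2$ in (4.1) is necessary.

## APPENDIX

### Proof of Lemma 8

Represent $S$ by a linear map $\hat S$ on $\mathbb R^{D+1}$, acting on the vectors $(z,1)$. Its eigenvalues $\lambda_0,\dots,\lambda_D$ lie in the closed unit disc and include $1$. Let $r_t(X)$ be the remainder of $X^t$ on division by the characteristic polynomial. Then $r_t$ has real coefficients, $r_t(1)=1$, and $r_t(\hat S)=\hat S^t$.

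For $t\ge D$, Newton's interpolation formula gives

$$(A.1)\qquad r_t(X)=\sum_{i=0}^Dh_{t-i}(\lambda_0,\dots,\lambda_i)\prod_{j<i}(X-\lambda_j).$$

Here $h_{t-i}$ is the complete symmetric polynomial of degree $t-i$, which has $\binom ti$ terms. The absolute values of the coefficients of $r_t$ therefore sum to at most

$$(A.2)\qquad \sum_{i=0}^D\binom ti2^i\le8^D\sum_{i=0}^t\binom ti4^{-i}=8^D(5/4)^t.$$

Write the left side of (4.5) as $\hat S\sum_{t\ge0}2^{-t-1}\hat S^t$, and replace $\hat S^t$ by $r_t(\hat S)$ for all $t\ge8D$. The weights still sum to one. Among the remaining weights, only those with $t\le D$ change. Each of these was at least $2^{-D-1}$, and by (A.2) it changes by at most

$$(A.3)\qquad \sum_{t\ge8D}2^{-t-1}8^D(5/4)^t=\frac43\,8^D(5/8)^{8D}<2^{-D-1}.$$

The last inequality holds because $16(5/8)^8<3/8$. All $8D$ weights are thus positive. □

## REFERENCES

[1] Amato, C., Bernstein, D.S. and Zilberstein, S., 2010. "Optimizing Fixed-Size Stochastic Controllers for POMDPs and Decentralized POMDPs," *Auton. Agents Multi-Agent Syst.* 21, 293–320.

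[2] Bertsekas, D.P. and Ioffe, S., 1996. "Temporal Differences-Based Policy Iteration and Applications in Neuro-Dynamic Programming," Report LIDS-P-2349, M.I.T.

[3] Darroch, J.N. and Seneta, E., 1965. "On Quasi-Stationary Distributions in Absorbing Discrete-Time Finite Markov Chains," *J. Appl. Prob.* 2, 88–100.

[4] Dobbins, M.G., Holmsen, A. and Miltzow, T., 2019. "A Universality Theorem for Nested Polytopes," arXiv:1908.02213.

[5] Fearnley, J., 2010. "Exponential Lower Bounds for Policy Iteration," *Proc. ICALP*; arXiv:1003.3418.

[6] Grześ, M. and Poupart, P., 2015. "Incremental Policy Iteration with Guaranteed Escape from Local Optima in POMDP Planning," *Proc. AAMAS*.

[7] Hansen, E.A., 1998. "Solving POMDPs by Searching in Policy Space," *Proc. UAI*; arXiv:1301.7380.

[8] Kutay, E., Eryilmaz, A. and Shroff, N., 2026. "Finite-Memory Control of POMDPs: Fundamental Limits and Efficient Design," arXiv:2611.03414.

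[9] Meuleau, N., Kim, K.-E., Kaelbling, L.P. and Cassandra, A.R., 1999. "Solving POMDPs by Searching the Space of Finite Policies," *Proc. UAI*; arXiv:1301.6720.

[10] O'Cinneide, C.A., 1991. "Phase-Type Distributions and Invariant Polytopes," *Adv. Appl. Prob.* 23, 515–535.

[11] Platzman, L.K., 1981. "A Feasible Computational Approach to Infinite-Horizon Partially-Observed Markov Decision Problems," School of Industrial and Systems Engineering, Georgia Institute of Technology.

[12] Poupart, P. and Boutilier, C., 2003. "Bounded Finite State Controllers," *Advances in Neural Information Processing Systems* 16.

[13] Sondik, E.J., 1978. "The Optimal Control of Partially Observable Markov Processes over the Infinite Horizon: Discounted Costs," *Opns. Res.* 26, 282–304.

[14] Vlassis, N., Littman, M.L. and Barber, D., 2012. "On the Computational Complexity of Stochastic Controller Optimization in POMDPs," *ACM Trans. Comput. Theory* 4; arXiv:1107.3090.
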